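\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,enumitem,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title{Gradient Magnitudes Control Gradient Directions in Heterogeneous Federated Learning, with an Exact Logarithmic Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

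\begin{document}
\maketitle

\begin{abstract}
Heterogeneity in federated learning (FL) is usually measured by the distance between each client's gradient and the average gradient. To analyze a payment rule that sees only the lengths of updates, Chakarov, Tsoy, Minchev and Konstantinov introduced an assumption that compares only squared gradient norms and is meant to leave directions free. We ask how much freedom is actually left. We prove that if the squared gradient norms of two smooth, strongly convex losses with condition number $\kappa$ differ by at most $\zeta^2$ everywhere, then the squared distance between their gradients is at most $K(\kappa)\zeta^2$ everywhere. Here $K(\kappa)=2\ln(\frac12\kappa\ln\kappa)+o(1)$ is given by a scalar differential equation. This constant is optimal for every $\kappa>1$ and in every dimension $d\ge2$, whereas in dimension one the optimal constant is below $4$. For a federation of $N$ clients, the optimal constant is $\min\{N-1,K(\kappa)\}$ up to an additive error of $2$. The magnitude assumption is therefore strictly stronger than the standard assumption it was meant to relax. As an application, we find exactly how far a client who impersonates another such loss can move their updates while barely changing their payment. We also prove local and relative versions of the estimate.
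\end{abstract}

\section{Introduction}

In federated learning (FL), clients with different data train a common model by sending gradients to a server. Guarantees for such protocols depend on how different the clients' losses $F_1,\dots,F_N$ are. A standard requirement is that every $\nabla F_i$ stays within a fixed distance of the gradient of the average loss $F$ \citep{woodworth2020,data2020}.

Heterogeneity also gives clients a reason to distort their updates. \citet{chakarov2024} counter this with a payment that depends on the squared norm of each message. To bound what honest clients pay, they assume only that $\norm{\nabla F_i}^2$ stays within $\zeta^2$ of $\norm{\nabla F}^2$. They present this as a relaxation of the standard requirement, in which disagreement about direction is ignored. Neither their payment nor their assumption looks at the direction of a gradient, which leads to the following question.
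\begin{center}
\emph{How far apart can the gradients of two losses be if their squared magnitudes are close everywhere?}
\end{center}

At a single point there is no useful bound, since two long vectors of equal length can be very far apart. In this work we show that for the class of losses studied by \citet{chakarov2024} there is a uniform bound, and we compute the best one. It does not grow with the size of the gradients or with the dimension. It does grow with the condition number, but only logarithmically.

\subsection{Main contributions}

We work with $m$-strongly-convex, $H$-smooth losses on $\RR^d$ and write $\kappa=H/m$.
\begin{itemize}[noitemsep,topsep=2pt]
\item For every $\kappa>1$ and every $d$, we determine the best constant in the inequality
\[
\sup_\theta\norm{\nabla f(\theta)-\nabla g(\theta)}^2\le K\,\sup_\theta\abs{\norm{\nabla f(\theta)}^2-\norm{\nabla g(\theta)}^2}.
\]
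It is $4(\kappa-1)/(\kappa+1)$ for $d=1$. For all $d\ge2$ it is the same number $K(\kappa)=2\ln(\frac12\kappa\ln\kappa)+o(1)$ (Theorem~\ref{thm:main}).
\item We show that the magnitude assumption implies the standard one, and that the optimal conversion factor lies between $\min\{N-1,K(\kappa)\}-2$ and $\min\{N-1,K(\kappa)\}$ (Theorem~\ref{thm:federation}). There is no implication in the other direction.
\item We deduce that the squared-norm payment is uniformly small for honest clients only if their gradients nearly agree. We also obtain a sharp bound on the manipulations that a client can conceal by impersonating another loss (Corollary~\ref{cor:payments}).
\item We extend the estimate to bounded regions, to losses that are not strongly convex, and to magnitudes that agree only up to a relative error (Section~\ref{sec:extensions}).
\end{itemize}

\subsection{Related work}

\paragraph{Heterogeneity in Federated Learning.}
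Uniform bounds on $\norm{\nabla F_i-\nabla F}$ are used in the analysis of local SGD \citep{woodworth2020} and of Byzantine-resilient training \citep{data2020}. \citet{karimireddy2020} use an averaged bound with a relative term, and \citet{patel2025} discusses how restrictive the uniform bound is. Our results place the assumption of \citet{chakarov2024} within this hierarchy.

\paragraph{Incentives in Collaborative Learning.}
\citet{chakarov2024} prove approximate truthfulness of their rule against amplification, added noise and a restricted family of changes of direction. \citet{chen2026} give a budget-balanced payment mechanism for fully distributed training. We do not design a new mechanism. We study what the squared norm reveals about the loss behind a client's messages.

\paragraph{Determination of Convex Functions by Slopes.}
The case $\zeta=0$ of our question is known. \citet{boulmezaoud2018} proved that a $C^2$ convex function that is bounded below is determined, up to a constant, by the norm of its gradient. \citet{perez2021} removed the smoothness assumption, and \citet{daniilidis2025} treat functions that are unbounded below. \citet{daniilidis2023attouch} prove a qualitative stability theorem under epigraphical convergence.

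The closest work to ours is that of \citet{daniilidis2023robust}, who estimate function \emph{values}. On a bounded set, they bound $f-g$ by its size on the minimizers plus $O(\sqrt\delta)$, where $\delta$ is the deviation between the gradient norms. They improve this to $O(\delta)$ at the price of a dimension-dependent constant. In our setting $\delta\le\zeta$, and interpolation turns these estimates into local gradient bounds of order $\zeta^{1/4}$ and $\zeta^{1/2}$. Their method of integrating along a gradient flow does better under our hypotheses (see~\eqref{eq:growth}), but it still loses a factor of order $\kappa$ and a logarithm of the distance to the minimizer. We know of no earlier gradient estimate that is uniform over $\RR^d$, nor of an earlier example showing that such an estimate must depend on $\kappa$.

\paragraph{Hamilton--Jacobi Equations.}
Our upper bounds use doubling of variables, as in the theory of viscosity solutions \citep{crandall1983}. Reducing a modulus of continuity to a one-dimensional comparison problem is in the spirit of \citet{andrews2011}. Following the gradient flows of both functions is an idea of \citet{perez2021}, and \citet{boulmezaoud2026} flow two points simultaneously to prove a convexity criterion. Our lower bound treats one coordinate as time, as in the paraxial approximation of geometric optics. For time-dependent equations with rough data, and without convexity of the solutions, \citet{cannarsa2010} showed that uniform Lipschitz estimates fail.

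\section{Preliminaries}

\subsection{FL setup and payments}

\paragraph{Learning setup.}
Fix $0<m<H$. Let $\calF_d$ be the class of differentiable functions on $\RR^d$ that are $m$-strongly-convex and have $H$-Lipschitz gradient in the Euclidean norm. There are $N\ge2$ clients with losses $F_i\in\calF_d$, and $F=\frac1N\sum_iF_i$. Throughout, we write
\[
\kappa=\frac Hm,\qquad D=H-m,\qquad c=\frac{H+m}2,\qquad q=\frac{\kappa-1}{\kappa+1},
\]
so that $D=2cq$, $H=c(1+q)$ and $m=c(1-q)$. For a pair of functions $f,g$ we always set
\[
u=f-g,\qquad h=\frac{f+g}2,\qquad W=\norm{\nabla f}^2-\norm{\nabla g}^2=2\inner{\nabla h}{\nabla u}.
\]

\paragraph{Payment rule.}
At the current model $\theta$, client $i$ sends a vector $v^i$. An honest client sends an unbiased estimate of $\nabla F_i(\theta)$ with finite variance $\sigma_i^2(\theta)$. In that round, the rule of \citet{chakarov2024} charges
\begin{equation}\label{eq:payment}
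p^i=C\Big[\norm{v^i}^2-\frac1{N-1}\sum_{j\ne i}\norm{v^j}^2\Big],\qquad C>0.
\end{equation}

\subsection{Heterogeneity assumptions}

We compare the following two conditions.

\begin{assumption}[Bounded Gradient Difference, \citealp{chakarov2024}]\label{ass:magnitude}
For all $i$ and all $\theta\in\RR^d$,
\[
\abs{\norm{\nabla F_i(\theta)}^2-\norm{\nabla F(\theta)}^2}\le\zeta^2 .
\]
\end{assumption}

\begin{assumption}[Bounded First-Order Heterogeneity, \citealp{woodworth2020}]\label{ass:vector}
For all $i$ and all $\theta\in\RR^d$,
\[
\norm{\nabla F_i(\theta)-\nabla F(\theta)}^2\le\bar\zeta^2 .
\]
\end{assumption}

\section{Motivating examples}

\subsection{Example with Mean Estimation}

We first note that Assumption~\ref{ass:magnitude} is not a relaxation of Assumption~\ref{ass:vector}.

\begin{example}\label{ex:mean}
Let $F_i(\theta)=\frac c2\norm{\theta-\mu_i}^2$, and let $\mu$ be the average of the $\mu_i$. Assumption~\ref{ass:vector} holds with $\bar\zeta=c\max_i\norm{\mu_i-\mu}$. However, $\norm{\nabla F_i}^2-\norm{\nabla F}^2$ is affine in $\theta$ with slope $2c^2(\mu-\mu_i)$. So Assumption~\ref{ass:magnitude} fails for every $\zeta$ unless all the means coincide.
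\end{example}

Here closeness of magnitudes forces the gradients to agree. A general statement of this kind for pairs must use the fact that the updates are gradients. Indeed, if $O$ is a small rotation of the plane, the fields $\theta$ and $O\theta$ are both Lipschitz and strongly monotone. They have equal norms everywhere, and their difference is unbounded.

\subsection{Example with a Single Parameter}

On the real line the question has an elementary answer, proved in Appendix~\ref{app:line}.

\begin{proposition}\label{prop:line}
If $f,g\in\calF_1$ and $\abs W\le\zeta^2$, then $\abs{f'-g'}^2\le4q\zeta^2$. The constant $4q$ is attained.
\end{proposition}

Since $4q<4$, one might expect an absolute constant in every dimension. We will see that this fails already in the plane.

\section{Extremal framework}

\paragraph{Optimal constants.}
Let $K_d(\kappa)$ be the least constant such that, for all $\zeta>0$ and $f,g\in\calF_d$,
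\[
\abs W\le\zeta^2\ \text{ on }\RR^d\quad\Longrightarrow\quad\norm{\nabla f-\nabla g}^2\le K_d(\kappa)\,\zeta^2\ \text{ on }\RR^d.
\]
Let $K_{d,N}(\kappa)$ be the least constant such that Assumption~\ref{ass:magnitude} implies Assumption~\ref{ass:vector} with $\bar\zeta^2=K_{d,N}(\kappa)\zeta^2$. Multiplying all losses by a scalar shows that these constants depend on $m$ and $H$ only through $\kappa$. The map $f\mapsto\zeta^{-2}f(\zeta\,\cdot)$ preserves $\calF_d$ and divides gradients by $\zeta$, so in proofs we may take $\zeta=1$.

\paragraph{The extremal equation.}
Our answer is expressed through a scalar initial value problem.

\begin{definition}\label{def:K}
Let $P:[q,\infty)\to[0,\infty)$ solve
\begin{equation}\label{eq:ode}
P'(z)=\frac1q-\sqrt{P(z)}-\frac{1-P(z)}z,\qquad P(q)=0,
\end{equation}
and let $z_*$ be the first point at which $P=q^2$. We set
\[
K(\kappa)=\frac{(z_*+q)^2}{z_*}.
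\]
\end{definition}

Claim~\ref{claim:ode} shows that $P$ exists and is unique, and that $q<z_*<\infty$. In particular, $K(\kappa)>4q$.

\section{Theoretical results}

\subsection{The exact constant}

\begin{theorem}[Magnitudes control directions]\label{thm:main}
Let $\kappa>1$.
\begin{enumerate}[nolistsep]
\item If $f,g\in\calF_d$ and $\sup W-\inf W\le2\zeta^2$, in particular if $\abs W\le\zeta^2$, then
\[
\norm{\nabla f(\theta)-\nabla g(\theta)}^2\le K(\kappa)\,\zeta^2\qquad\text{for all }\theta\in\RR^d.
\]
\item For every $d\ge2$ we have $K_d(\kappa)=K(\kappa)$. The constant is approached by $C^\infty$ functions.
\item As $\kappa\to\infty$, we have $K(\kappa)=2\ln\kappa+2\ln\ln\kappa-2\ln2+o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:ode}--\ref{app:lower}. We describe the idea for $\zeta=1$. The quantity
\[
\Phi(\lambda)=\sup_{x,y}\big\{u(y)-u(x)-\lambda\norm{y-x}\big\}
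\]
measures how far $u$ is from being $\lambda$-Lipschitz. Between the two points of an extremal pair, the slope of $u$ rises above $\lambda$ and falls back. Since $f$ and $g$ are both convex, the rise and the fall each add curvature to $h$, and this curvature shows up in $W(y)-W(x)$. The result is the inequality $\Phi'\le-\lambda\Phi$. So $\Phi$ decays like $e^{-\lambda^2/2}$, and it only has to fall from scale $1/m$ to scale $1/H$.

The matching example uses one coordinate as a clock. In the other coordinate, the derivative of $u$ has a plateau that becomes narrower and higher over time. For large $\kappa$, each time the width shrinks by a factor $e$, the squared height grows by about $2$.

\subsection{Federations and payments}

In a federation the reference loss is the average of the clients' losses. This gives a second, elementary constraint. Up to an additive constant, there are no others.

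\begin{theorem}[Comparison of the assumptions]\label{thm:federation}
For all $d\ge2$, $N\ge2$ and $\kappa>1$,
\[
\min\{N-1,K(\kappa)\}-2\ \le\ K_{d,N}(\kappa)\ \le\ \min\{N-1,K(\kappa)\}.
\]
Moreover, $K_{d,N}(\kappa)\to K(\kappa)$ as $N\to\infty$.
\end{theorem}

We say that client $i$ \emph{impersonates} $G\in\calF_d$ if, at each model $\theta$, they add $\nabla G(\theta)-\nabla F_i(\theta)$ to their honest message.

\begin{corollary}[What the payment reveals]\label{cor:payments}
Consider one round of Payment Rule~\eqref{eq:payment}, and let $\delta>0$.
\begin{enumerate}[nolistsep]
\item Suppose that all clients are honest and that $\abs{\sigma_i^2-\sigma_j^2}\le\rho^2$ for all $i,j$. If every expected payment lies in $[-\delta,\delta]$ at every model, then $\norm{\nabla F_i-\nabla F_j}^2\le K(\kappa)(2\delta/C+\rho^2)$ everywhere.
\item Suppose that impersonating $G$ changes the expected payment of client $i$ by at most $\delta$ in absolute value at every model. Then each of their messages is within $\sqrt{K(\kappa)\delta/C}$ of the honest one. For $d\ge2$, no smaller bound holds for all $F_i,G\in\calF_d$.
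\end{enumerate}
\end{corollary}

\paragraph{Discussion.}
\citet{chakarov2024} show that low heterogeneity leads to small payments, and the first part of the corollary is a converse. The second part relates to their directional strategies. These replace an honest vector $v$ by a vector $\tilde v$ with $\inner{\tilde v}{v}\ge\norm v^2$, a restriction that gives $\norm{\tilde v-v}^2\le\norm{\tilde v}^2-\norm v^2$ pointwise. Impersonation allows shrinking and rotation, so the pointwise inequality is lost. Convexity restores a uniform version of it, at the price of the factor $K(\kappa)$. The corollary concerns payments at all models. It does not say that a manipulation can be detected from one training run.

\begin{example}[Many clients]
\citet{chakarov2024} consider the regime $\zeta=O(N^{1/4})$. Averaging alone then gives $\bar\zeta=O(N^{3/4})$. For fixed $\kappa$, Theorem~\ref{thm:federation} gives $\bar\zeta=O(N^{1/4})$, so a large federation cannot absorb even one distant outlier.
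\end{example}

\subsection{Extensions of the magnitude assumption}\label{sec:extensions}

Example~\ref{ex:mean} shows that a global additive bound on $W$ is restrictive. The logarithmic estimate survives when the bound holds only locally, and it then needs no strong convexity. We call a set \emph{$f$-invariant} if solutions of $\dot x=-\nabla f(x)$ that start in it stay in it. Sublevel sets of $f$ are examples.

\begin{theorem}[Local version]\label{thm:local}
Let $f,g$ be $H$-smooth and $m$-strongly-convex, where now $m=0$ is allowed. Let $X$ be a compact $f$-invariant set and $Y$ a compact $g$-invariant set. Suppose that $\abs W\le\zeta^2$ on $X\cup Y$, with $\zeta>0$, and put $R=\min\{\operatorname{diam}(X\cup Y),\zeta/m\}$. If the ball of radius $\zeta/H$ around $\theta$ lies in $X\cap Y$, then
\[
\norm{\nabla f(\theta)-\nabla g(\theta)}\le\zeta\Big(1+\sqrt{1+2\ln(HR/\zeta)}\Big).
\]
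\end{theorem}

\begin{corollary}[Relative version]\label{cor:relative}
Let $f,g\in\calF_d$ satisfy $\abs W\le\zeta^2+\beta\norm{\nabla g}^2$ on $\RR^d$, where $0\le\beta<\frac12$. Then, at every point,
\[
\norm{\nabla f-\nabla g}^2\le c_\beta^2\big(1+\sqrt{1+2\ln\kappa}\big)^2\big(\zeta^2+\beta\norm{\nabla g}^2\big),
\qquad c_\beta=\frac{1+\sqrt\beta}{\sqrt{1-\beta}-\sqrt\beta}.
\]
\end{corollary}

The pairs $(F_i,F)$ in Example~\ref{ex:mean} satisfy this hypothesis for every $\beta>0$ and a suitable $\zeta$. Taking $\beta=0$ gives the explicit bound $K(\kappa)\le(1+\sqrt{1+2\ln\kappa})^2$. By Theorem~\ref{thm:main}, the coefficient $2$ of the logarithm cannot be lowered in either statement.

\section{Conclusion}

For smooth, strongly convex losses, a uniform bound on the difference of squared gradient norms is also a bound on the difference of the gradients. We found the exact conversion constant for every dimension and condition number, and the constant for $N$ clients up to an additive $2$. Our nearly extremal pairs disagree most far from their minimizers. It remains open how much the constant improves at a prescribed distance from the optimum, and what the exact value of $K_{d,N}(\kappa)$ is.

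\newpage
\appendix

\section*{Summary of supplementary materials}
\begin{itemize}[noitemsep,topsep=0pt]
\item Appendix~\ref{app:ode} studies equation~\eqref{eq:ode} and proves part 3 of Theorem~\ref{thm:main}.
\item Appendices~\ref{app:upper} and~\ref{app:lower} prove parts 1 and 2 of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:federation} proves Theorem~\ref{thm:federation} and Corollary~\ref{cor:payments}.
\item Appendix~\ref{app:extensions} proves the local and relative versions.
\item Appendix~\ref{app:line} treats dimension one.
\end{itemize}

\section{Results on the extremal equation}\label{app:ode}

We write $x_+=\max\{x,0\}$, $\tau=\sqrt P$ and $\Psi=(1-P)/z$. Equation~\eqref{eq:ode} is equivalent to
\begin{equation}\label{eq:psi}
\Psi'=-\frac{1/q-\tau}z,\qquad\Psi(q)=\frac1q.
\end{equation}
We also need the limiting case $q=1$.

\begin{claim}[The constant is well defined]\label{claim:ode}
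For $q\in(0,1]$, equation~\eqref{eq:ode} has a unique solution on $[q,\infty)$, and this solution is positive for $z>q$. If $q<1$, then $q<z_*<\infty$. If $q=1$, then $P<1$ everywhere.
\end{claim}
\begin{proof}
Replace $\sqrt P$ by $\sqrt{P_+}$. The right-hand side is then continuous and grows at most linearly in $P$, so a global solution exists. Since $-\sqrt{P_+}$ is nonincreasing in $P$, the difference $E$ of two solutions satisfies $(E^2)'\le2E^2/q$. This gives uniqueness.

We have $(P/z)'=(1/q-1/z-\sqrt{P_+})/z$, which is positive wherever $z>q$ and $P\le0$. If $P(z_1)\le0$ for some $z_1>q$, then $P/z$ attains a nonpositive minimum over $[q,z_1]$ at a point of $(q,z_1]$. Its derivative there is nonpositive, a contradiction.

Let $q<1$. If $\tau<q$ held forever, we would have both $\Psi>0$ and $\Psi'\le-(1/q-q)/z$ forever, which is impossible. For $q=1$, the constant $1$ solves the differential equation, whose right-hand side is smooth near $P=1$. So $P$ never reaches $1$.
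\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Let $q\in[\frac12,1]$, with $z_*=\infty$ when $q=1$. Put $\nu=1/q-1$ and $J(z)=\exp\int_q^z(1+\tau)^{-1}$. By~\eqref{eq:psi},
\begin{equation}\label{eq:factor}
\Psi'=-\frac\Psi{1+\tau}-\frac\nu z,\qquad\text{so}\qquad(J\Psi)'=-\frac{\nu J}z.
\end{equation}
For $z<z_*$ this gives $\Psi'\le-\Psi/2$, and hence
\begin{equation}\label{eq:dominate}
0\le1-\tau\le z\Psi\le4ze^{-z/2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:logJ}
\ln J(z)-\frac z2=-\frac q2+\int_q^z\frac{1-\tau}{2(1+\tau)}.
\end{equation}
So $J(z)e^{-z/2}$ is bounded for $z<z_*$, uniformly in $q$.

First let $q=1$. Then $2\tau\tau'=(1-\tau)\big(1-(1+\tau)/z\big)$, and differentiation shows that
\[
z-\Psi+2\tau+2\ln\frac{1-\tau}z
\]
is constant. Its value at $z=1$ is $0$. As $z\to\infty$ we have $\tau\to1$ and $\Psi\to0$, so $\Psi=(1+\tau)(1-\tau)/z\sim2e^{-z/2-1}$. Since $J\Psi\equiv1$, we get $J(z)e^{-z/2}\to e/2$.

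Now let $q\uparrow1$. By the Arzel\`a--Ascoli theorem and uniqueness, the solutions converge locally uniformly to the solution for $q=1$. That solution stays below $1$, so $z_*\to\infty$. By~\eqref{eq:dominate}, \eqref{eq:logJ} and dominated convergence, $J(z)e^{-z/2}\to e/2$ uniformly for $z\in[z_*/2,z_*]$. Consequently $\int_q^{z_*}J(z)z^{-1}\,dz\sim e^{z_*/2+1}/z_*$. Integrating~\eqref{eq:factor} gives
\[
\frac1q=\frac{(1-q^2)J(z_*)}{z_*}+\nu\int_q^{z_*}\frac{J(z)}z\,dz.
\]
Since $1-q^2\sim4/\kappa$ and $\nu\sim2/\kappa$, we obtain $e^{z_*/2+1}\sim\kappa z_*/4$. Thus $z_*\sim2\ln\kappa$, and $z_*+2=2\ln(\frac12\kappa\ln\kappa)+o(1)$. Finally, $K(\kappa)=z_*+2q+q^2/z_*=z_*+2+o(1)$.
\end{proof}

The upper and lower bounds use the same profile. Let $\lambda_*=\sqrt{z_*}$, so that $\sqrt{K(\kappa)}=\lambda_*+q/\lambda_*$. For $\lambda\in[\sqrt q,\lambda_*]$, evaluate $\tau$ at $z=\lambda^2$ and define
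\[
\bar s=\frac{q(1+\tau)}{(1+q)\lambda},\qquad
\bar r=\frac{1-q\tau}{c(1-q^2)\lambda},\qquad
\bar\Phi=\frac{q(1-\tau^2)}{2c(1-q^2)\lambda^2},\qquad
\ell=\frac{\bar r}2-\frac{\bar s}D.
\]
We also define the concave quadratic
\begin{equation}\label{eq:Q}
Q_\lambda(s)=\frac{s(1/\lambda-s)}m-\frac{s^2}D
=\frac q{2c(1-q^2)\lambda^2}\bigg[1-\Big(\frac{(1+q)\lambda s}q-1\Big)^2\bigg].
\end{equation}

\begin{claim}[Identities for the profile]\label{claim:profile}
With primes denoting $d/d\lambda$, the following hold.
\begin{enumerate}[nolistsep,label=(\alph*)]
\item $\lambda(m\bar r+\bar s)=1$, \ $\bar\Phi=Q_\lambda(\bar s)=\bar s\bar r-\bar s^2/D$, \ and \ $\bar\Phi'=-\bar r$.
\item $\ell\ge0$ and $\bar s\le q/\lambda$. Both are equalities exactly at $\lambda_*$, and $\bar\Phi(\lambda_*)=q^2/(D\lambda_*^2)$.
\item On $(\sqrt q,\lambda_*)$ the profile is smooth, and $\dfrac\tau{2\ell}\Big(1+\dfrac D2\bar r'\Big)=\dfrac D{2\lambda}-c\lambda<0$.
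\end{enumerate}
\end{claim}
\begin{proof}
The first two identities in (a) follow by substitution. The third follows from~\eqref{eq:psi}, because $\bar\Phi=q\Psi(\lambda^2)/(2c(1-q^2))$. Part (b) follows from $\tau\le q$, with equality only at $\lambda_*$, and from
\[
2\ell=\frac{q-\tau}{c(1-q^2)\lambda}.
\]
For (c), note that $\tau>0$ on the open interval, so the solution is smooth there. Equation~\eqref{eq:ode} gives $\tau\tau'=\lambda(1/q-\tau)-(1-\tau^2)/\lambda$. Therefore
\[
\tau\bar r'=\frac1{c(1-q^2)}\Big[\frac{q-\tau}{\lambda^2}-1+q\tau\Big],
\qquad
\tau(1+cq\bar r')=\frac{q-\tau}{1-q^2}\Big(\frac q{\lambda^2}-1\Big).
\]
Divide by $2\ell$ and use $cq=D/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: the upper bound}\label{app:upper}

We take $\zeta=1$; the case $\zeta=0$ follows by letting $\zeta\downarrow0$. Thus $W(y)-W(x)\le2$ for all $x,y$. For $\lambda>0$ let
\[
\Phi(\lambda)=\sup_{x,y\in\RR^d}\big\{u(y)-u(x)-\lambda\norm{y-x}\big\}\in[0,\infty].
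\]
This function is convex and nonincreasing. We must show that it vanishes at $\sqrt{K(\kappa)}$.

Along any line parametrized by arc length, $f''$ and $g''$ lie in $[m,H]$ almost everywhere. Hence, along that line,
\begin{equation}\label{eq:curvature}
\abs{u''}\le D\qquad\text{and}\qquad h''\ge m+\tfrac12\abs{u''}\qquad\text{a.e.}
\end{equation}

\begin{claim}[Two-point estimate]\label{claim:twopoint}
For every $\lambda>0$, the value $\Phi(\lambda)$ is finite. Moreover, there are $r,s\ge0$ such that $-r$ is a subgradient of $\Phi$ at $\lambda$ and
\begin{equation}\label{eq:twopoint}
\lambda(mr+s)\le1,\qquad\Phi(\lambda)\le sr-\frac{s^2}D.
\end{equation}
\end{claim}
\begin{proof}
If $\Phi(\lambda)=0$, take $r=s=0$. Assume from now on that $\Phi(\lambda)>0$, and normalize $\min h=0$.

Since $W$ vanishes at the minimizer of $h$, we have $\abs W\le2$. Along the gradient flow of $h$, the function $u$ changes at rate $\abs W/2\le1$, while $h$ decays at least like $e^{-2mt}$. Following the flow until $h\le1$ gives
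\begin{equation}\label{eq:growth}
\abs{u(x)}\le\max_{\{h\le1\}}\abs u+\frac{\ln(1+h(x))}{2m}.
\end{equation}
So for each $\epsilon>0$ the function
\[
u(y)-u(x)-\lambda\norm{y-x}-\epsilon h(x)-\epsilon h(y)
\]
has a maximizer $(x,y)$. Let $r_\epsilon=\norm{y-x}$ and $\Phi_\epsilon=u(y)-u(x)-\lambda r_\epsilon$. Comparison with any fixed pair shows that $\Phi_\epsilon\to\Phi(\lambda)$ as $\epsilon\downarrow0$. In particular, $\Phi_\epsilon>0$ and $x\ne y$ for small $\epsilon$.

With $n=(y-x)/r_\epsilon$, the optimality conditions are
\[
\nabla u(y)=\lambda n+\epsilon\nabla h(y),\qquad\nabla u(x)=\lambda n-\epsilon\nabla h(x).
\]
Therefore
\begin{equation}\label{eq:key}
1\ge\frac{W(y)-W(x)}2=\lambda\inner{\nabla h(y)-\nabla h(x)}n+\epsilon\norm{\nabla h(x)}^2+\epsilon\norm{\nabla h(y)}^2.
\end{equation}
All three terms on the right are nonnegative. So $\nabla u(x)$ and $\nabla u(y)$ are within $\sqrt\epsilon$ of $\lambda n$.

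Restrict $u$ and $h$ to the segment $t\mapsto x+tn$, $t\in[0,r_\epsilon]$, and put $s_\epsilon=\max u'-\lambda$. This number is positive because $\Phi_\epsilon>0$. At both endpoints $u'\le\lambda+\sqrt\epsilon$, so $\int\abs{u''}\ge2(s_\epsilon-\sqrt\epsilon)$. By~\eqref{eq:curvature} and~\eqref{eq:key},
\[
2(s_\epsilon-\sqrt\epsilon)\le Dr_\epsilon,\qquad\lambda(mr_\epsilon+s_\epsilon-\sqrt\epsilon)\le1,
\]
and
\[
\Phi_\epsilon=\int_0^{r_\epsilon}(u'-\lambda)\,dt\le\int_0^{r_\epsilon}\min\big\{s_\epsilon,\ \sqrt\epsilon+Dt,\ \sqrt\epsilon+D(r_\epsilon-t)\big\}\,dt.
\]
The pairs $(r_\epsilon,s_\epsilon)$ are bounded. Any limit point $(r,s)$ satisfies $s\le Dr/2$, so along a subsequence the last integral tends to $sr-s^2/D$. This proves finiteness and~\eqref{eq:twopoint}.

Finally, $\Phi(\tilde\lambda)\ge\Phi_\epsilon-(\tilde\lambda-\lambda)r_\epsilon$ for all $\tilde\lambda>0$. In the limit, $-r$ is a subgradient.
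\end{proof}

It follows that $\Phi$ is locally Lipschitz on $(0,\infty)$ and that $\Phi'=-r$ almost everywhere.

\begin{claim}[Comparison with the profile]\label{claim:comparison}
We have $\Phi\le\bar\Phi$ on $[\sqrt q,\lambda_*]$.
\end{claim}
\begin{proof}
By~\eqref{eq:twopoint}, $\Phi(\lambda)\le Q_\lambda(s)$. At $\lambda=\sqrt q$ we have $\tau=0$, so $\bar\Phi=\max Q_\lambda\ge\Phi$ there.

Suppose that $\Phi(\lambda)>\bar\Phi(\lambda)$ for some $\lambda$. Then $Q_\lambda(s)>Q_\lambda(\bar s)$. By~\eqref{eq:Q} and $\tau\ge0$, the function $Q_\lambda$ is decreasing on $[\bar s,\infty)$. Hence $s<\bar s$, and $\bar s\le D\bar r/2$ by Claim~\ref{claim:profile}(b). If $r\le\bar r$, then
\[
\Phi(\lambda)\le s\bar r-\frac{s^2}D\le\bar s\bar r-\frac{\bar s^2}D=\bar\Phi(\lambda),
\]
a contradiction. So $r>\bar r$.

Thus the Lipschitz function $\Phi-\bar\Phi$ starts at a nonpositive value and has derivative $\bar r-r<0$ at almost every point where it is positive. It can therefore never become positive.
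\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Claims~\ref{claim:comparison} and~\ref{claim:profile}(b) give $\sqrt{D\Phi(\lambda_*)}\le q/\lambda_*$. Maximizing over $s$ in~\eqref{eq:twopoint} gives $\Phi\le Dr^2/4$. So $(\sqrt{D\Phi})'\le-1$ almost everywhere on $\{\Phi>0\}$, and $\Phi(\lambda_*+q/\lambda_*)=0$. This says that $u$ is $\sqrt{K(\kappa)}$-Lipschitz.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: the lower bound}\label{app:lower}

Claim~\ref{claim:lift} reduces the construction to a transport problem with one space variable $y$ and a time variable $t$. Claim~\ref{claim:schedule} solves that problem. Subscripts $t$ and $y$ denote partial derivatives.

\begin{definition}
A \emph{schedule with residual $\omega$} is a pair of real functions $U,b$ of $(t,y)\in\RR^2$ with the following properties.
\begin{enumerate}[nolistsep,label=(S\arabic*)]
\item $U$ is bounded and Lipschitz, and it vanishes for large $\abs t$. Its derivative $U_y$ is continuous and compactly supported.
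\item $b-cy$ is bounded, measurable and compactly supported. For each $t$, all difference quotients of the two functions $y\mapsto b\pm\frac12U_y$ lie in $[m,H]$.
\item $\abs{U_t+bU_y}\le\omega$ almost everywhere.
\end{enumerate}
\end{definition}

\begin{claim}[From schedules to losses]\label{claim:lift}
Given a schedule with residual $\omega$ and any $\epsilon>0$, there are $C^\infty$ functions $f,g\in\calF_2$ with $\abs W\le2\omega+\epsilon$ and $\sup\norm{\nabla f-\nabla g}\ge\max\abs{U_y}-\epsilon$.
\end{claim}
\begin{proof}
First convolve $U$ and $b$ with an even, nonnegative mollifier $\chi$ on $\RR^2$. Properties (S1) and (S2) are preserved. The new residual is
\[
\chi*(U_t+bU_y)+\big[(\chi*b)(\chi*U_y)-\chi*(bU_y)\big].
\]
The bracket tends to zero uniformly as the support of $\chi$ shrinks, because $b$ is locally bounded and $U_y$ is uniformly continuous with compact support. Also $\chi*U_y\to U_y$ uniformly.

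Next, multiply $U$ and $b-cy$ by a factor slightly smaller than $1$. This moves $b_y\pm\frac12U_{yy}$ into a compact subinterval of $(m,H)$. The two steps change $\omega$ and $\max\abs{U_y}$ by arbitrarily little.

Put $k(t,y)=\int_0^y(b(t,y')-cy')\,dy'$. The functions $k$ and $U$ are now smooth, have bounded derivatives of every order, and vanish for large $\abs t$. Given $M>0$, translate time so that they vanish for $t\le c^{-1}\ln M$. For $x>0$ set $t=c^{-1}\ln x$ and
\[
f(x,y)=\frac c2(x^2+y^2)+k(t,y)+\frac{U(t,y)}2,\qquad
g(x,y)=\frac c2(x^2+y^2)+k(t,y)-\frac{U(t,y)}2.
\]
For $x\le0$ set $f=g=\frac c2(x^2+y^2)$. Both functions are $C^\infty$, and both equal this quadratic for $x\le M$.

For $x\ge M$, with $\phi=k\pm U/2$, their Hessians are
\[
\begin{pmatrix}
c+(\phi_{tt}-c\phi_t)/(cx)^2&\phi_{ty}/(cx)\\
\phi_{ty}/(cx)&b_y\pm\frac12U_{yy}
\end{pmatrix}.
\]
For large $M$ the eigenvalues lie in $[m,H]$. Moreover,
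\[
W=2\Big(cx+\frac{k_t}{cx}\Big)\frac{U_t}{cx}+2bU_y=2(U_t+bU_y)+O(M^{-2}),
\]
and $\partial_y(f-g)=U_y$.
\end{proof}

\begin{claim}[A nearly extremal schedule]\label{claim:schedule}
For every $\epsilon>0$ there is a schedule with residual $\frac12+\epsilon$ and $\max\abs{U_y}\ge\sqrt{K(\kappa)}-\epsilon$.
\end{claim}
\begin{proof}
Fix $\sqrt q<\lambda_0<\lambda_1<\lambda_*$. Let $\lambda(t)$ solve $\dot\lambda=\tau/(2\ell)$ with $\lambda(0)=\lambda_0$. The right-hand side is smooth and positive on $[\lambda_0,\lambda_1]$, so $\lambda(T)=\lambda_1$ at a finite time $T$. We regard $\bar s$, $\bar\Phi$, $\ell$ and
\[
a=\bar r/2,\qquad A=\lambda+\bar s
\]
as smooth functions of $t\in[0,T]$. Then $0<\ell<a$, and Claim~\ref{claim:profile} gives
\begin{equation}\label{eq:time}
\dot{\bar\Phi}=-2a\dot\lambda,\qquad\dot\lambda+D\dot a=\frac D{2\lambda}-c\lambda,\qquad\dot a<0.
\end{equation}
We define $U$ and $b$ for $y\ge0$ and extend both as odd functions of $y$. The residual $U_t+bU_y$ is then odd as well.

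\paragraph{Step 1: a narrowing plateau.}
For $t\in[0,T]$ let
\[
U^0=Ay-\frac D2(y-\ell)_+^2,\qquad b=my+\frac D2(y-\ell)_+.
\]
For $y\ge\ell$, write $\xi=y-a$. By Claim~\ref{claim:profile}(a),
\[
U^0=\lambda y+\frac{\bar\Phi}2-\frac D2\xi^2,\qquad b=cy-\frac{D\ell}2=\frac1{2\lambda}+c\xi.
\]
Using~\eqref{eq:time}, we find for $y\ge\ell$ that
\begin{equation}\label{eq:pieces}
U^0_t=\Big(\frac D{2\lambda}-c\lambda\Big)\xi,\qquad
bU^0_y=\frac12-\Big(\frac D{2\lambda}-c\lambda\Big)\xi-cD\xi^2.
\end{equation}
So the residual of $U^0$ equals $\frac12-cD\xi^2$ there.

On $[\ell,a]$ we have $cD\xi^2\le\bar s^2/(2q)\le q/(2\lambda^2)\le\frac12$. On $[0,\ell]$ the residual is the linear function $(\dot A+mA)y$, and the residual is continuous at $y=\ell$. Hence it lies in $[0,\frac12]$ on all of $[0,a]$.

\paragraph{Step 2: correcting the tail.}
Let $t'\mapsto Z(t';t,y)$ solve $\partial_{t'}Z=cZ-D\ell(t')/2$ with $Z(t;t,y)=y$. Put $\Xi(t';t,y)=Z(t';t,y)-a(t')$, and define
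\[
\psi(t,y)=\frac D2\Big(\Xi(0;t,y)-\frac{\lambda_0}D\Big)_+^2+cD\int_0^t\Xi(t';t,y)_+^2\,dt',\qquad U=U^0+\psi.
\]
Since $\partial_{t'}\Xi=c\,\Xi+1/(2\lambda)-\dot a\ge c\,\Xi$, the function $e^{-ct'}\Xi$ is nondecreasing in $t'$. Thus $\psi=0$ for $y\le a(t)$.

The function $\psi$ is $C^1$. Differentiating along the curves $Z$ gives $\psi_t+b\psi_y=cD\xi^2$ for $y\ge a(t)$. Therefore $U_t+bU_y=\frac12$ for $y\ge a(t)$, and the residual of $U$ lies in $[0,\frac12]$ for all $y\ge0$.

The map $y\mapsto\Xi(t';t,y)$ is affine with slope $e^{-c(t-t')}$. So $\psi_y$ is Lipschitz in $y$, and almost everywhere
\[
0\le\psi_{yy}\le De^{-2ct}+2cD\int_0^te^{-2c(t-t')}\,dt'=D.
\]
On $(0,\ell)$ we have $b_y=m$ and $U_{yy}=0$. On $(\ell,\infty)$ we have $b_y=c$ and $U_{yy}\in[-D,0]$. In both cases $b_y\pm\frac12U_{yy}\in[m,H]$.

At time $0$,
\begin{equation}\label{eq:initial}
U_y(0,y)=\min\{A(0),(\lambda_0-D\xi)_+\},
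\end{equation}
so $U(0,\cdot)$ equals a constant $U_\infty$ for $\xi\ge\lambda_0/D$. Choose $L$ so large that $\Xi(t';t,y)\ge\lambda_0/D$ whenever $y\ge L$ and $0\le t'\le t\le T$. Integrating the residual along $Z$ gives $U(t,y)=U_\infty+t/2$ for $y\ge L$. Since $U_y=0$ there, we may redefine
\[
b=cy-\frac D2(L+\ell-y)_+\qquad\text{for }y\ge L.
\]
This keeps $b$ continuous, with slope $H$ or $c$ on $(L,\infty)$. It leaves the residual unchanged and makes $b-cy$ vanish for large $y$.

\paragraph{Step 3: switching on and off.}
Let $T_0$ be large. For $t\in[-T_0,0)$ set
\[
U(t,y)=(1+t/T_0)\,U(0,y),\qquad b(t,y)=b(0,y).
\]
Put $\gamma=c\lambda_0-D/(2\lambda_0)$. At time $0$, the product $bU_y$ is nonnegative for $y\ge0$ and increasing on $[0,\ell]$. By~\eqref{eq:pieces} and~\eqref{eq:initial}, it is at most $\frac12+\gamma^2/(4cD)$ for $y\ge\ell$. So in this phase
\[
\abs{U_t+bU_y}\le\frac12+\frac{\gamma^2}{4cD}+\frac{\sup\abs{U(0,\cdot)}}{T_0}.
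\]
For $t\in(T,T+T_0]$ set
\[
U(t,y)=\Big(1-\frac{t-T}{T_0}\Big)\,U\big(T,e^{-c(t-T)}y\big),\qquad b(t,y)=cy.
\]
Here $\abs{U_{yy}}\le D$, and the residual has absolute value at most $\sup\abs{U(T,\cdot)}/T_0$. At all remaining times set $U=0$ and $b=cy$. The resulting pair satisfies (S1) and (S2).

As $\lambda_0\downarrow\sqrt q$ we have $\gamma\to0$. As $\lambda_1\uparrow\lambda_*$ we have $U_y(T,0)=A(T)\to\lambda_*+q/\lambda_*=\sqrt{K(\kappa)}$. Choosing first $\lambda_0$ and $\lambda_1$, and then $T_0$, proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Claims~\ref{claim:lift} and~\ref{claim:schedule} give $K_2(\kappa)\ge(\sqrt{K(\kappa)}-2\epsilon)^2/(1+3\epsilon)$ for all small $\epsilon>0$. For $d>2$, add $\frac c2(\theta_3^2+\dots+\theta_d^2)$ to both functions. This changes neither $W$ nor $\norm{\nabla f-\nabla g}$. Part 1 gives the reverse inequality.
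\end{proof}

\section{Proof of Theorem~\ref{thm:federation} and Corollary~\ref{cor:payments}}\label{app:federation}

\begin{proof}[Proof of Theorem~\ref{thm:federation}]
Write $K=K(\kappa)$. The class $\calF_d$ is convex, so $F\in\calF_d$, and Theorem~\ref{thm:main} gives $K_{d,N}\le K$.

Next, let $w_i=\nabla F_i-\nabla F$. Since $\sum_jw_j=0$,
\[
\sum_j\norm{w_j}^2=\sum_j\big(\norm{\nabla F_j}^2-\norm{\nabla F}^2\big)\le N\zeta^2.
\]
By Cauchy--Schwarz, $\norm{w_i}^2\le(N-1)\sum_{j\ne i}\norm{w_j}^2\le(N-1)(N\zeta^2-\norm{w_i}^2)$. Hence $\norm{w_i}^2\le(N-1)\zeta^2$.

The lower bound is trivial for $N=2$, so let $N\ge3$. Take $f,g\in\calF_d$ with $\abs W\le1$ and with $K'=\sup\norm{\nabla u}^2$ close to $K$. Set
\[
\alpha=\min\Big\{\frac{N-1}{N+1},\ \frac{(N-1)(N-2)}{NK'}\Big\},\qquad
F_1=h+\frac\alpha2u,\qquad
F_j=h-\frac{\alpha(N+1)}{2(N-1)}u\quad(j\ge2).
\]
These losses are convex combinations of $f$ and $g$, and their average is $F=h-\frac\alpha2u$. We compute
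\[
\norm{\nabla F_1}^2-\norm{\nabla F}^2=\alpha W,\qquad
\norm{\nabla F_j}^2-\norm{\nabla F}^2=-\frac{\alpha W}{N-1}+\frac{N\alpha^2\norm{\nabla u}^2}{(N-1)^2}.
\]
By the choice of $\alpha$, both expressions lie in $[-\alpha,\alpha]$. So Assumption~\ref{ass:magnitude} holds with $\zeta^2=\alpha$, while $\sup\norm{\nabla F_1-\nabla F}^2=\alpha^2K'$. Letting $K'\to K$ gives
\[
K_{d,N}\ge\min\Big\{\frac{N-1}{N+1}K,\ N-3+\frac2N\Big\}.
\]
The first term is at least $K-2$ if $K\le N+1$, and at least $N-1$ otherwise. This proves the lower bound. The same display gives the limit as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:payments}]
For honest clients,
\[
\mathbb E[p^i-p^j]=\frac{CN}{N-1}\big(\norm{\nabla F_i}^2-\norm{\nabla F_j}^2+\sigma_i^2-\sigma_j^2\big).
\]
So the pair $(F_i,F_j)$ satisfies $\abs W\le2\delta/C+\rho^2$, and the first statement follows from part 1 of Theorem~\ref{thm:main}.

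Impersonation does not affect the variance of the message. It therefore changes $\mathbb E[p^i]$ by exactly $C(\norm{\nabla G}^2-\norm{\nabla F_i}^2)$. The second statement follows from parts 1 and 2 of Theorem~\ref{thm:main} with $\zeta^2=\delta/C$.
\end{proof}

\section{Extending the magnitude assumption}\label{app:extensions}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Rescale so that $\zeta=1$. The assumptions give $HR\ge1$. Define
\[
\Phi(\lambda)=\max_{x\in X,\,y\in Y}\big\{u(y)-u(x)-\lambda\norm{y-x}\big\}.
\]
This function is finite, convex and nonincreasing. It is nonnegative because $X\cap Y\ne\emptyset$.

Suppose that $\lambda>0$ and $\Phi(\lambda)>0$. Take a maximizer $(x,y)$, and put $r=\norm{y-x}>0$ and $n=(y-x)/r$. Then $-r$ is a subgradient of $\Phi$ at $\lambda$. We may move $y$ along the gradient flow of $g$, and $x$ along that of $f$. Maximality therefore gives
\[
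\inner{\nabla u(y)-\lambda n}{\nabla g(y)}\ge0,\qquad\inner{\nabla u(x)-\lambda n}{\nabla f(x)}\le0.
\]
Together with $\norm{\nabla u}^2\ge2\lambda\inner{\nabla u}n-\lambda^2$, this yields
\begin{align*}
W(y)&=2\inner{\nabla u(y)}{\nabla g(y)}+\norm{\nabla u(y)}^2\ge2\lambda\inner{\nabla f(y)}n-\lambda^2,\\
W(x)&=2\inner{\nabla u(x)}{\nabla f(x)}-\norm{\nabla u(x)}^2\le2\lambda\inner{\nabla g(x)}n+\lambda^2.
\end{align*}
The $m$-strong convexity of $f$ at $y$ and of $g$ at $x$ gives
\[
r\inner{\nabla f(y)-\nabla g(x)}n\ge u(y)-u(x)+mr^2=\Phi(\lambda)+\lambda r+mr^2.
\]
Since $W(y)-W(x)\le2$, we conclude that
\[
\lambda\Big(\frac{\Phi(\lambda)}r+mr\Big)\le1.
\]
At $\lambda=1$ this gives $\Phi(1)\le r\le R$. In general it gives $\Phi'\le-\lambda\Phi$ almost everywhere. Both $\Phi(1)\le R$ and the differential inequality are trivial where $\Phi$ vanishes. Hence
\begin{equation}\label{eq:gauss}
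\Phi(\lambda)\le Re^{(1-\lambda^2)/2}\qquad\text{for }\lambda\ge1.
\end{equation}

Let $A=\norm{\nabla u(\theta)}$. We may assume $A\ge2$, and we put $n=\nabla u(\theta)/A$. For an increment $v$, the first-order Taylor remainders of $f$ and $g$ both lie in $[0,H\norm v^2/2]$. Therefore
\[
u(\theta+n/H)-u(\theta-n/H)\ge\frac{2A-1}H,
\]
and so $\Phi(A-1)\ge1/H$. By~\eqref{eq:gauss}, $(A-1)^2\le1+2\ln(HR)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relative}]
It suffices to treat $\zeta>0$. Fix $\theta$, and put $\Gamma=\norm{\nabla g(\theta)}$, $S=\sqrt{\zeta^2+\beta\Gamma^2}$ and $\eta=c_\beta S$. Then $\norm{\nabla f(\theta)}\le\Gamma+S$. Let
\[
X=\{\norm{\nabla f}\le\Gamma+S+\eta\},\qquad Y=\{\norm{\nabla g}\le\Gamma+S+\eta\}.
\]
These sets are compact, and both contain the ball of radius $\eta/H$ around $\theta$. The gradient flow of a convex function is nonexpansive, so its speed is nonincreasing. Thus $X$ is $f$-invariant and $Y$ is $g$-invariant.

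The hypothesis and the inequality $\norm{\nabla g}^2\le\norm{\nabla f}^2+\abs W$ give $(1-\beta)\abs W\le\zeta^2+\beta\norm{\nabla f}^2$. Hence, on $X\cup Y$,
\[
\sqrt{\abs W}\le\sqrt{\frac{\zeta^2+\beta(\Gamma+S+\eta)^2}{1-\beta}}\le\frac{S+\sqrt\beta\,(S+\eta)}{\sqrt{1-\beta}}=\eta.
\]
Now apply Theorem~\ref{thm:local} with $\eta$ in place of $\zeta$, and use $R\le\eta/m$.
\end{proof}

\section{Proof of Proposition~\ref{prop:line}}\label{app:line}

Let $A=\abs{u'(x_0)}>0$. After reflecting the line and exchanging $f$ and $g$ if necessary, we have $h'(x_0)\ge0$ and $u'(x_0)=A$. Since $W=2h'u'$ is bounded and $h'\to\infty$, we have $u'\to0$ at $+\infty$. So $u'(y)=A/2$ for some $y>x_0$.

By~\eqref{eq:curvature}, $h''\ge(m/D+\frac12)\abs{u''}=\abs{u''}/(2q)$. Hence $h'(y)\ge A/(4q)$, and $\zeta^2\ge W(y)\ge A^2/(4q)$.

For equality, take $h(x)=cx^2/2$ and $u'(x)=(A-D\abs x)_+$. Then $h\pm u/2\in\calF_1$, and $\max\abs W=cA^2/(2D)=A^2/(4q)$. \qed

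\end{document}
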